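\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\trans}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\err}{err}

\title{Planning with Submodular Objective Functions\\ and Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic Markov decision processes (MDPs) whose objective is a monotone submodular function of the trajectory and whose states are too many to enumerate. Our main result concerns linear MDPs with known $d$-dimensional features, unknown dynamics, a finite action set $\actions$ and horizon $H$. Given a value oracle for an objective with values in $[0,1]$, we learn a policy of expected value at least $\opt/\alpha-\varepsilon$, where $\alpha=O(\log^2H\cdot\log(dH|\actions|/\varepsilon))$ and $\opt$ is the optimum over history-dependent policies. The running time and the number of episodes are polynomial in $d$, $H$, $|\actions|$ and $1/\varepsilon$, and the state space may be infinite. We also show that a solver for additive rewards is not enough by itself. In general MDPs with $n$ state-action pairs and state-dependent action sets, every algorithm making $\mathrm{poly}(H,\log n)$ value queries per pair has approximation ratio $\Omega(H/\log H)$.
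\end{abstract}

\section{Introduction}
Reinforcement learning scales to large problems because value functions can be represented by features instead of tables. The theory behind this relies on rewards that add up over time. Many information-gathering tasks have diminishing returns instead, and Wang, Zhang, Chaplot, Garagi\'c and Salakhutdinov~\cite{wang} introduced \emph{submodular MDPs} to model them. They gave an $O(H)$-approximation for tabular MDPs, and closed by asking how to handle large state spaces with function approximation.

To see the difficulty, consider a survey robot whose state includes its latest camera image. The robot never sees the same state twice. A few features may well predict how its actions affect what it sees next. However, the worth of an image depends on all the earlier images, in a way that need not be related to these features. Adding the history to the state destroys the low-dimensional structure, and learning the distribution of images is hopeless without further assumptions.

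This paper addresses the following question: if the dynamics are simple enough for efficient learning with additive rewards, can we also learn efficiently with an arbitrary monotone submodular objective?

\paragraph{Our Contributions.}
We answer the question for linear MDPs~\cite{jin}, the standard model of linear function approximation. With known features, finitely many actions and a value oracle for the objective, we obtain a polylogarithmic approximation, up to an additive $\varepsilon$, in time polynomial in $d$, $H$, $|\actions|$ and $1/\varepsilon$ (Theorem~\ref{thm:main}). The learner only runs episodes from the initial state. It needs no simulator and no model class for the dynamics, and the objective need not be related to the features. To our knowledge, no ratio $o(H)$ was known in polynomial time in this setting.

The algorithm has two parts. The first is a planner that measures the gain of an action against an imagined future, and uses entropy to keep that future stable along every policy. The second learns the model from which futures are imagined. This model can stay far from the true dynamics. We show that it only has to be right about four kinds of test functions, all of which the learner can sample, and we enforce this by boosting.

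One might hope for a simpler solution that designs a few additive reward functions and passes them to an existing solver. We prove that in general MDPs with state-dependent action sets this cannot beat ratio $\Omega(H/\log H)$, even if the solver is exact (Theorem~\ref{thm:lower}). The ratio in~\cite{wang} is thus optimal up to a logarithm among methods that make few queries per state-action pair.

\subsection{Related Work}
\paragraph{Submodular MDPs.}
Prajapat et al.~\cite{prajapat} and De Santi et al.~\cite{desanti} gave guarantees under additional assumptions such as bounded curvature. The closest work is that of Rohwedder and Zenklusen~\cite{rz}. For explicitly given MDPs of size $n$, they obtain ratio $O(\log H)$ in time $n^{O(\log H)}$ and ratio $O(H^\delta)$ in time $n^{O(1/\delta)}$. Their linear programs are indexed by tuples of states and use the transition probabilities.

\paragraph{Submodular Orienteering.}
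The deterministic tabular case is submodular orienteering, for which Chekuri and P\'al~\cite{cp} gave a logarithmic ratio in quasi-polynomial time. In polynomial time, Rohwedder~\cite{roh} obtained a subpolynomial ratio. Belgi and Nutov~\cite{bn}, building on work of Hajiaghayi and Yun, then obtained a logarithmic one. These algorithms search an explicit graph. A ratio of $\log^{1-\delta}n$ in polynomial time would give quasi-polynomial Las Vegas algorithms for NP~\cite{cp}, so some polylogarithmic loss in Theorem~\ref{thm:main} should be expected.

\paragraph{Function Approximation.}
Jin et al.~\cite{jin} gave an efficient algorithm for linear MDPs with additive rewards, which we use for exploration. Concave utility reinforcement learning~\cite{hazan} has also been studied with linear features~\cite{lin}. Its objective is a function of the \emph{expected} occupancy, which does not determine the expected submodular value of a trajectory.

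\paragraph{Other Related Work.}
Our planner uses Frank--Wolfe steps over policies as in~\cite{hazan}. Its analysis combines the Pythagorean inequality for entropy maximizers~\cite{csiszar} with the dyadic argument of the Rademacher--Menshov theorem. Boosting a predictor until it passes a family of tests is the method of~\cite{ttv,hkrr}. Related ideas in reinforcement learning are testing models against witness functions~\cite{sun} and predicting the previous step from the next state~\cite{du}. Exploration by a spanner of mean features follows~\cite{mbfr}. The lower bound borrows locally consistent partitions of high-girth graphs from~\cite{cmm}, and the use of a strictly concave term to absorb perturbations from~\cite{vondrak}.

\section{Preliminaries}
\paragraph{Notations.}
Let $[n]=\{1,\ldots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. A \emph{sub-distribution} is a nonnegative vector with sum at most $1$. For a vector $w=w_+-w_-$, the point $\Pi(w)=w_+/\max\{1,\|w_+\|_1\}$ is a nearest sub-distribution in $\ell_1$, at distance $\|w_-\|_1+(\|w_+\|_1-1)_+$. For a set function $f$, let $f(T\mid S)=f(S\cup T)-f(S)$. We omit braces around singletons.

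\begin{definition}[Monotone Submodular Function]
A function $f$ on finite sets is \emph{monotone submodular} if $f(x\mid S)\ge f(x\mid T)\ge0$ for all $S\subseteq T$ and all $x$.
\end{definition}

\subsection{Episodic Learning with Submodular Objective Functions}
The states form disjoint, possibly infinite, measurable spaces $\states_1=\{s_1\},\states_2,\ldots,\states_H$, where $H\ge2$. The action set $\actions$ is finite. A \emph{pair} at level $h$ is an element $x\in\states_h\times\actions$. For $h<H$ it leads to a state drawn from $\trans(\cdot\mid x)$, and we write $\trans g(x)=\int g\,\mathrm{d}\trans(\cdot\mid x)$. All functions are assumed measurable.

The objective $f$ is a monotone submodular function on finite sets of pairs, with $f(\emptyset)=0$ and values in $[0,1]$. (If only trajectories have value at most $1$, use $\min\{f,1\}$.) A policy $\pi$ may use the whole history and internal randomness. Its value is $f(\pi)=\E_\pi f(\{x_1,\ldots,x_H\})$, and $\opt=\sup_\pi f(\pi)$.

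\begin{definition}[Linear MDP~\cite{jin}]
The MDP is \emph{linear} if $\trans(\cdot\mid x)=\ip{\phi(x)}{\mu_h(\cdot)}$ for every pair $x$ at level $h<H$. Here $\phi(x)\in\mathbb{R}^d$ satisfies $\|\phi(x)\|\le1$, and $\mu_h$ is a vector of signed measures with $\|\int g\,\mathrm{d}\mu_h\|\le\sqrt d$ whenever $|g|\le1$.
\end{definition}

The learner does not know $\mu_h$. It can run episodes from $s_1$. For pairs whose states it has observed, possibly in different episodes, it can evaluate $\phi$ and query $f$ on any set of them. Evaluations, queries and operations on real numbers have unit cost.

\subsection{Special Cases}
\paragraph{Tabular MDP.} Indicator features give $d=|\states||\actions|$.

\paragraph{Hidden Modes.} Suppose a pair $x$ selects one of $d$ hidden modes with probabilities $\phi(x)$, and each mode emits the next state from an arbitrary unknown distribution. This is a linear MDP. General linear MDPs also allow features and measures of both signs.

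\paragraph{Log-determinant Objective Function.} The sensor selection and navigation objectives of~\cite{wang} are, up to a shift, of the form $\ln\det(I+\sum_{x\in S}A_x)$ with $A_x\succeq0$. They are covered after scaling to $[0,1]$, however $A_x$ depends on $x$.

\section{Checkpoint Planning for Linear Submodular MDPs}
We first describe a planner that is given an arbitrary model, and bound its loss by two specific errors of that model. We then show how to implement the planner and learn the model from episodes.

\subsection{Checkpoint Planning}\label{sec:ideal}
In this subsection the MDP need not be linear. We allow the episode to end after certain \emph{terminal} pairs, at which $\trans(\cdot\mid x)=0$. All pairs at level $H$ are terminal. Sums along a trajectory stop when the episode ends.

Fix finite lists $M_h$ of states in $\states_h$ for $2\le h\le H$. We call their entries \emph{landmarks}, and let $M$ be the list of all of them. A \emph{model} $K$ assigns to each pair $x$ at level $h$ a sub-distribution $K(x)$ on $M_{h+1}$, with $K(x)=0$ at terminal pairs. We write $Kg(x)=\ip{K(x)}{g}$.

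\begin{definition}[Route]
A \emph{route} $\sigma$ from $x$ is a policy with a stopping rule, run in the true MDP starting at the pair $x$. It may stop at $x$ or at any later pair, and must stop at a terminal pair. Let $K(\sigma)=\E K(x')$, where $x'$ is the pair at which it stops.
\end{definition}

A \emph{plan} assigns to every pair $x$ a route $\sigma_x$ from $x$, a sub-distribution $z_x$ on the landmarks of later levels, and a number $r(x)\in[0,1]$. It also selects a pair $e(s)=(s,a)$ at every state $s$.

A plan defines an \emph{imagined future} $T(z)$ for each sub-distribution $z$ on $M$. Draw $m$ from $z$ and return $\{e(m)\}\cup T(z_{e(m)})$; with probability $1-\|z\|_1$, return $\emptyset$. Let $y_m(z)$ be the probability that this Markov chain visits $m$. It is linear in $z$, and $\sum_my_m(z)\le H-1$. The number $r(x)$ is meant to estimate the gain of $x$ against its own imagined future,
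\[
r^*(x)=\E f(x\mid T(z_x)).
\]
We abbreviate $r_m=r(e(m))$ and $r_m^*=r^*(e(m))$. These gains bound the value of every trajectory.

\begin{lemma}\label{lem:path}
For every plan and all pairs $x_1,\ldots,x_k$,
\[
f(\{x_1,\ldots,x_k\})\le\sum_ir^*(x_i)+\sum_{m\in M}r_m^*\max_iy_m(z_{x_i}).
\]
\end{lemma}

The last sum is small if the imagined future changes little along the trajectory. To achieve this we maximize a weighted entropy. For $\gamma\in(0,1)$, let $\Lambda=1+\ln(1+1/\gamma)$ and
\[
\omega(y)=\int_0^y\Big(1+\ln\frac{1+\gamma}{t+\gamma}\Big)\mathrm{d}t,\qquad
\Phi(z)=\sum_{m\in M}r_m\,\omega(y_m(z)).
\]
On $[0,1]$ the function $\omega$ is concave with $1\le\omega'\le\Lambda$. Hence $\Phi$ is concave, and its partial derivatives lie in $[0,\Lambda H]$. Define
\[
V(s)=\max_{a\in\actions}\big[r(s,a)+\Phi(z_{(s,a)})\big],\qquad \bar V=V/(\Lambda H)\in[0,1].
\]

\begin{definition}[Accurate Plan]
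A plan is \emph{$\tau$-accurate} if $e(s)$ attains the maximum in $V(s)$ for every $s$, and for every pair $x$ and every route $\sigma$ from $x$,
\begin{align}
\|z_x-K(\sigma_x)\|_1&\le\tau,\label{eq:p1}\\
\ip{\nabla\Phi(z_x)}{K(\sigma)-z_x}&\le\tau\Lambda H.\label{eq:p2}
\end{align}
\end{definition}

In words, $z_x$ nearly maximizes $\Phi$ over what routes from $x$ can achieve. The conditions on $z_x$ involve only later levels, so a plan can be built backwards. Let $L=\lceil\log_2H\rceil$.

\begin{lemma}\label{lem:stable}
For every $\tau$-accurate plan and every policy $\pi$,
\[
\E_\pi\sum_{m\in M}r_m\max_iy_m(z_{x_i})\le(L+1)^2V(s_1)+(L+1)\gamma|M|+2L(L+1)\tau\Lambda H^2.
\]
\end{lemma}

A plan defines a policy $\hat\pi$ as follows. The initial state is a \emph{checkpoint}. At a checkpoint $s$, play $e(s)$ and follow the route $\sigma_{e(s)}$. When the route stops at a pair, the state that follows this pair is the next checkpoint. Let $X_h$ be the set of pairs played at checkpoints up to level $h$, and let
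\[
g_X(s)=\E f\big(\{e(s)\}\cup T(z_{e(s)})\mid X\big)\in[0,1].
\]
For a comparison policy $\pi^*$, define two model errors and an estimation error:
\begin{gather*}
\cE_1=\E_{\pi^*}\sum_{h<H}|(\trans-K)\bar V(x_h)|,\qquad
\cE_2=\E_{\hat\pi}\sum_{h<H}|(\trans-K)g_{X_h}(x_h)|,\\
\xi=\sum_{s\in M\cup\{s_1\}}|r-r^*|(e(s))+\E_{\pi^*}\sum_h|r-r^*|(x_h).
\end{gather*}

\begin{lemma}\label{lem:ideal}
Let $\alpha=\Lambda((L+1)^2+1)$. For every model, every $\tau$-accurate plan and every policy $\pi^*$,
\[
f(\hat\pi)\ge f(\pi^*)/\alpha-3\tau H^2-H(\cE_1+\cE_2)-2\xi-\gamma|M|.
\]
\end{lemma}

The proofs of all lemmas are in the appendix.

\subsection{Efficient Implementation}
Lemma~\ref{lem:ideal} leaves three questions.
\begin{itemize}
\item How do we collect data that are relevant to the unknown policy $\pi^*$?
\item How do we compute a plan on infinitely many pairs?
\item How do we make $\cE_1$ and $\cE_2$ small, when the functions in them depend on the model?
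\end{itemize}
Fix $0<\eta\le1/(2H)$. Below, ``polynomial'' means polynomial in $d$, $H$, $|\actions|$ and $1/\eta$.

\paragraph{Exploration.}
For each $h<H$ we find a policy whose pair at level $h$ has a well-spread law $\nu_h$. A \emph{sample from level $h$} is $(x',s')$ with $x'\sim\nu_h$ and $s'\sim\trans(\cdot\mid x')$. It costs one episode.

\begin{lemma}\label{lem:explore}
There are polynomially bounded $B,C\ge1$ and a polynomial-time procedure that finds such policies, a set of \emph{bad} pairs, and a map $\beta$ from pairs to $\frac{\eta}{2\sqrt d}\mathbb{Z}^d$. Badness and $\beta$ can be evaluated in polynomial time, $\|\beta\|\le B$, and $\beta=0$ at bad pairs. With probability at least $1-\eta$, the following hold for all $h<H$ and all policies $\pi$.
\begin{enumerate}
\item[(i)] $\E_\pi F(x_h)\le C\,\E_{\nu_h}F+\eta$ for every $F$ with values in $[0,1]$.
\item[(ii)] $|\trans g(x)-\ip{\beta(x)}{\E[g(s')\phi(x')]}|\le\eta$ for every $|g|\le1$ and every pair $x$ at level $h$ that is not bad, where $(x',s')$ is a sample from level $h$.
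\item[(iii)] The policy $\pi$ plays a bad pair with probability at most $\eta$.
\end{enumerate}
\end{lemma}

We condition on this event and declare bad pairs terminal. This lowers the value of each policy by an amount in $[0,\eta]$. Property (i) is preserved, and (ii) now holds at bad pairs too. In Lemmas~\ref{lem:plan} and~\ref{lem:boost}, routes and errors refer to the modified MDP. Samples and episodes are still drawn from the original one.

\paragraph{Computing a plan.}
Maximizing a linear function of $K(\sigma)$ is an optimal stopping problem with ordinary rewards, and property (ii) lets us solve it by value iteration. Frank--Wolfe steps then give $z_x$. We store the plan at the landmarks, together with all samples and random seeds. At any other pair we compute it when it is needed.

\begin{lemma}\label{lem:plan}
Suppose that $|M|$ and $1/\gamma$ are polynomial, and that $K(x)$ is computable in polynomial time from $\beta(x)$ and the level of $x$. In polynomial time we can construct a plan that can be evaluated at any pair in polynomial time, without further episodes. It is $13\eta H$-accurate with probability at least $1-\eta$, and $\E\xi\le\eta$ for every fixed $\pi^*$. The plan at level $h$ uses only the landmarks of levels above $h$ and the model at levels $h$ and above.
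\end{lemma}

\paragraph{Learning a model.}
For each $h<H$ we maintain a function $\psi_h:\states_{h+1}\to\mathbb{R}^d$ that tries to predict the \emph{previous} feature $\phi(x')$ from the next state $s'$. We let $M_{h+1}$ consist of the states $s'$ of $N$ new samples from level $h$, and for $x$ at level $h$ we set
\begin{equation}\label{eq:model}
w(x)=\Big(\tfrac1N\ip{\beta(x)}{\psi_h(m)}\Big)_{m\in M_{h+1}},\qquad K(x)=\Pi(w(x)).
\end{equation}
The \emph{residual} of a function $g:\states_{h+1}\to[0,1]$ is
\[
\res(g)=\E\big[g(s')(\phi(x')-\psi_h(s'))\big]\in\mathbb{R}^d.
\]
If it is large, we can use $g$ to improve $\psi_h$. A \emph{random test} for level $h$ is one of the following four functions on $\states_{h+1}$, each chosen with probability $1/4$.
\begin{enumerate}
\item The function $\bar V$.
\item The function $s\mapsto f(\{e(s)\}\cup T_u(z_{e(s)})\mid X_h)$. Here $X_h$ comes from a new episode of $\hat\pi$, and $T_u$ is the imagined future generated from a new random seed $u$.
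\item The indicator $g_x^+$ of $\{s:\ip{\beta(x)}{\psi_h(s)}>0\}$, for a new $x\sim\nu_h$.
\item The function $g_x^-=1-g_x^+$, for a new $x\sim\nu_h$.
\end{enumerate}
The first two correspond to $\cE_1$ and $\cE_2$. The last two force $w(x)$ to be nearly a sub-distribution. None of them involves $\pi^*$. Figure~\ref{fig:alg} gives the complete algorithm.

\begin{figure}[t]
\begin{framed}
\begin{enumerate}
\item Let $\eta=\varepsilon/(100H^3)$ and run the procedure of Lemma~\ref{lem:explore}. Set $\psi_h=0$ for all $h<H$, and
\[
R=\lceil(6BC/\eta)^2\rceil,\quad N=\lceil8R^2(H\ln(2|\actions|)+\ln(2R))\rceil,\quad\gamma=\eta/(NH).
\]
\item In each round $t\in[R]$:
\begin{enumerate}
\item Draw new landmarks and define $K$ by \eqref{eq:model}.
\item Construct a plan by Lemma~\ref{lem:plan}. Let $\pi_t$ be its policy $\hat\pi$.
\item For each $h<H$, draw a random test $g$. Let $v$ be the empirical estimate of $\res(g)$ from $N$ new samples. For the next round, replace $\psi_h$ by $\psi_h+R^{-1/2}g\cdot v/\|v\|$, where $0/0=0$.
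\end{enumerate}
\item Return the uniform mixture $\pi$ of $\pi_1,\ldots,\pi_R$.
\end{enumerate}
\end{framed}
\caption{Checkpoint planning for linear submodular MDPs.}
\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:boost}
For every fixed $\pi^*$, the average of $\E[\cE_1+\cE_2]$ over the $R$ rounds is at most $16\eta H$.
\end{lemma}

Together, the lemmas give our main result.

\begin{theorem}\label{thm:main}
Consider a linear MDP with known features and finitely many actions, and a monotone submodular objective with values in $[0,1]$, given by a value oracle. For every $\varepsilon\in(0,1)$, the algorithm in Figure~\ref{fig:alg} returns a policy $\pi$ with
\[
\E f(\pi)\ge\frac{\opt}{\alpha}-\varepsilon,\qquad\alpha=O\Big(\log^2H\cdot\log\frac{dH|\actions|}{\varepsilon}\Big).
\]
The number of episodes, the running time, and the time $\pi$ needs per action are polynomial in $d$, $H$, $|\actions|$ and $1/\varepsilon$.
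\end{theorem}

\begin{proof}
Fix $\pi^*$. Apply Lemma~\ref{lem:ideal} to each round in the modified MDP, with $\tau=13\eta H$, and average. By Lemmas~\ref{lem:plan} and~\ref{lem:boost}, the expected additive loss is at most $39\eta H^3+16\eta H^2+2\eta+\eta$. Failed exploration, inaccurate plans and the modification of the MDP cost at most $\eta$ each. The total is below $\varepsilon$. Since $1/\gamma$ is polynomial, $\Lambda=O(\log(dH|\actions|/\varepsilon))$. Now take the supremum over $\pi^*$.

For the running time, it remains to check that $\psi_h$ is easy to evaluate at a new state $s$. We evaluate the past tests at $s$ in order, keeping the partial sums. Tests of the last two kinds need only the partial sum so far. Tests of the first two kinds need the plan of their round. That plan uses the predictors only at the landmarks of its round, where their values are stored. So the evaluations do not nest.
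\end{proof}

The guarantee can be made to hold with probability $1-\delta$, with $3\varepsilon$ in place of $\varepsilon$. Run the algorithm $O(\varepsilon^{-1}\log(2/\delta))$ times, and select the best policy using further episodes.

\section{Limits of Reductions to Additive Rewards}
The algorithm of~\cite{wang} repeatedly computes an additive reward function from value queries and calls a standard planner. The direct way to scale it is to keep the numbers of iterations and gradient samples small, and to replace the planner by one for large MDPs. If all the rewards at one pair take $q$ queries to compute, such a method can be simulated with $q$ queries per pair, even when its planner is exact. One query per pair already gives ratio $H$, by using the reward $f(\{x\})$. More queries help very little.

\begin{theorem}\label{thm:lower}
For all integers $H\ge4$ and $q\ge1$, there is a deterministic MDP with horizon $H$, state-dependent action sets and $n\le(qH)^{\mathrm{poly}(H)}$ state-action pairs for which the following holds. Suppose a randomized algorithm knows the MDP and makes at most $qn$ value queries, including those made while acting. Then for some monotone submodular objective, its expected value is $O(\frac{\log H}{H})\cdot\opt$.
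\end{theorem}

The queries may be adaptive and of any size. Taking $q=2^H$ covers every method with $\mathrm{poly}(H,\log n)$ queries per pair. Our planner is not of this kind, because its linear objective $\nabla\Phi(z_x)$ changes with the checkpoint. The proof is in the appendix.

\section{Conclusion}
In linear MDPs, every bounded monotone submodular objective given by a value oracle can be optimized in polynomial time, within a polylogarithmic factor and a small additive error. The learned model only has to pass tests that the planner itself produces. Our contribution is theoretical: the polynomials have high degree, and we have run no experiments. It remains open whether the ratio can be lowered to $O(\log H)$ in linear MDPs, and whether the features can be learned as well.

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:path}}
\begin{proof}
Let $Q_i=\{x_1,\ldots,x_i\}$ and $T_m=T(z_{e(m)})$. Define
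\begin{align*}
\kappa_{i,m}&=\E\big[f(e(m)\mid Q_{i-1}\cup T_m)-f(e(m)\mid Q_i\cup T_m)\big]\\
&=\E\big[f(x_i\mid Q_{i-1}\cup T_m)-f(x_i\mid Q_{i-1}\cup T_m\cup\{e(m)\})\big].
\end{align*}
Both lines expand into the same four values of $f$. By the first line, $\kappa_{i,m}\ge0$ and $\sum_i\kappa_{i,m}\le r_m^*$.

Now insert the elements of $T(z_{x_i})$ one at a time, from the last level to the first. Given that the chain visits $m$, its later elements are distributed as $T_m$. So the second line gives
\[
f(x_i\mid Q_{i-1})=\E f(x_i\mid Q_{i-1}\cup T(z_{x_i}))+\sum_my_m(z_{x_i})\kappa_{i,m}.
\]
The first term on the right is at most $r^*(x_i)$ by submodularity. Summing over $i$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}
\begin{proof}
Write $z^i=z_{x_i}$, with $z^i=0$ after the episode has ended. Let
\[
b_m^i=\sqrt{y_m(z^i)+\gamma},\qquad D_{ij}=\sum_mr_m(b_m^i-b_m^j)^2.
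\]
For $y,y'\in[0,1]$, put $u=y+\gamma$ and $v=y'+\gamma$. Since $\ln(v/u)\ge2(1-\sqrt{u/v})$,
\[
\omega(y)-\omega(y')+\omega'(y)(y'-y)=v\ln(v/u)-v+u\ge(\sqrt v-\sqrt u)^2.
\]
As each $y_m$ is linear, it follows that
\[
D_{ij}\le\Phi(z^i)-\Phi(z^j)+\ip{\nabla\Phi(z^i)}{z^j-z^i}.
\]
Let $i<j$ and condition on the history up to $x_i$. Following $\pi$ up to $x_j$ and then following $\sigma_{x_j}$ is a route $\sigma$ from $x_i$; it stops earlier if it meets a terminal pair. By \eqref{eq:p1}, $K(\sigma)$ is within $\tau$ in $\ell_1$ of the conditional mean of $z^j$. By \eqref{eq:p2} and the bound on the partial derivatives of $\Phi$, we get
\begin{equation}\label{eq:pyth}
\E D_{ij}\le\E\Phi(z^i)-\E\Phi(z^j)+2\tau\Lambda H.
\end{equation}

For $0\le\ell<L$, let $I_\ell$ be the set of index pairs $(i,j)=(1+k2^\ell,1+(k+1)2^\ell)$ with $k\ge0$ and $j\le H$. Inequality \eqref{eq:pyth} telescopes over $I_\ell$. Since $\Phi\ge0$ and $\Phi(z^1)\le V(s_1)$,
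\[
\sum_{(i,j)\in I_\ell}\E D_{ij}\le V(s_1)+2\tau\Lambda H^2.
\]
The binary expansion of $h-1$ leads from $1$ to any $h\le H$ using at most one step from each $I_\ell$. By Cauchy--Schwarz,
\[
\max_h(b_m^h)^2\le(L+1)\Big[(b_m^1)^2+\sum_{\ell<L}\sum_{(i,j)\in I_\ell}(b_m^i-b_m^j)^2\Big].
\]
Multiply by $r_m$, sum over $m$ and take expectations. The lemma follows because $\sum_mr_m(b_m^1)^2\le\Phi(z^1)+\gamma|M|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ideal}}
\begin{proof}
We first bound $f(\pi^*)$ in terms of $V(s_1)$. The point mass $\delta_m$ satisfies $\Phi(\delta_m)=r_m\omega(1)+\Phi(z_{e(m)})\ge V(m)$. Concavity and $\Phi(0)=0$ then give $\Phi(K(x))\ge KV(x)$. Concavity and \eqref{eq:p2}, applied to the route that stops at once, give $\Phi(z_x)\ge\Phi(K(x))-\tau\Lambda H$. Hence for every $x=(s,a)$,
\[
V(s)\ge r(x)+KV(x)-\tau\Lambda H.
\]
Replace $KV$ by $\trans V$ and sum along $\pi^*$. This yields
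\[
\E_{\pi^*}\sum_hr(x_h)\le V(s_1)+\Lambda H\cE_1+\tau\Lambda H^2.
\]
Let $\alpha_0=(L+1)^2+1$, so that $1+2L(L+1)\le2\alpha_0$. Replacing $r^*$ by $r$ in Lemma~\ref{lem:path} costs at most $\xi$ in expectation. With Lemma~\ref{lem:stable} we obtain
\begin{equation}\label{eq:upper}
f(\pi^*)\le\alpha_0V(s_1)+\Lambda H\cE_1+\xi+(L+1)\gamma|M|+2\alpha_0\tau\Lambda H^2.
\end{equation}

Next, inserting elements from the last level to the first gives $\E f(T(z))=\sum_mr_m^*y_m(z)$. So $g_\emptyset(s_1)=r^*(e(s_1))+\sum_mr_m^*y_m(z_{e(s_1)})$. Since $\omega(y)\le\Lambda y$,
\begin{equation}\label{eq:middle}
V(s_1)\le\Lambda(g_\emptyset(s_1)+\xi).
\end{equation}

Finally, run $\hat\pi$. At a checkpoint $s$ with earlier checkpoint pairs $X$, call $f(X)+g_X(s)$ the \emph{forecast}. When the episode ends, let the forecast be the value of all checkpoint pairs, which is at most the value of the trajectory. Put $X'=X\cup\{e(s)\}$, and let $x'$ be the pair at which $\sigma_{e(s)}$ stops. By the definition of $T$ and \eqref{eq:p1},
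\[
f(X)+g_X(s)=f(X')+\ip{z_{e(s)}}{g_{X'}}\le f(X')+\E Kg_{X'}(x')+\tau.
\]
The next forecast has conditional mean $f(X')+\E\,\trans g_{X'}(x')$. If $x'$ is at level $h$, then $X'=X_h$. There are at most $H$ checkpoints, so
\begin{equation}\label{eq:lowerval}
g_\emptyset(s_1)\le f(\hat\pi)+H\tau+\cE_2.
\end{equation}
Substitute \eqref{eq:middle} and \eqref{eq:lowerval} into \eqref{eq:upper}, and divide by $\alpha=\alpha_0\Lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:explore}}
We use the following consequence of the regret bound in~\cite[Theorem 3.1]{jin}. Consider a linear MDP with additive rewards $\ip{\phi(x)}{\theta_h}\in[0,1]$, where $\|\theta_h\|\le\sqrt d$. With probability $1-\delta$, one can find a $\kappa$-optimal policy, namely the mixture of the iterates of LSVI-UCB, with time and episodes polynomial in $d,H,|\actions|,1/\kappa$ and $\log(1/\delta)$.

\begin{proof}
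Let $\eta_0=\eta/(2H)$. We first prove (i) with $\eta_0$ in place of $\eta$. At level $1$, a uniform action suffices. For level $h+1$, write $\phi^\pi=\E_\pi\phi(x_h)$. If $\|u\|\le1$, the reward $(1+\ip{u}{\phi})/2$ at level $h$ has the form above, because $\ip{\phi}{\mu_h(\states_{h+1})}=1$. So we can maximize $\ip{u}{\phi^\pi}$ to within any inverse polynomial $\kappa<1$.

Maintain an initially empty list of policies $\pi_1,\ldots,\pi_k$, with empirical means $v_l$ satisfying $\|v_l-\phi^{\pi_l}\|\le\kappa$. Let $\Gamma=\kappa^2I+\sum_lv_lv_l^\top$. For each column $u$ of $\kappa\Gamma^{-1/2}$ or $-\kappa\Gamma^{-1/2}$, find a $\kappa$-optimal policy for $u$ and estimate its mean feature by $v$. If $\ip uv\ge\kappa$, add the policy to the list and start the scan again. Stop when a scan adds nothing.

An added vector has $\|\Gamma^{-1/2}v\|\ge1$, so it at least doubles $\det\Gamma$. Thus $2^k\kappa^{2d}\le(1+k)^d$, and $k\le k_0=O(d\log(2d/\kappa))$. At the end, $\ip{u}{\phi^\pi}\le3\kappa$ for all these $u$ and all $\pi$, so $\|\Gamma^{-1/2}\phi^\pi\|\le3\sqrt d$. Write
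\[
\phi^\pi=\sum_lc_lv_l+\kappa^2\Gamma^{-1}\phi^\pi,\qquad c_l=v_l^\top\Gamma^{-1}\phi^\pi.
\]
Then $|c_l|\le3\sqrt d$ and $\|\phi^\pi-\sum_lc_l\phi^{\pi_l}\|\le3\sqrt d(k+1)\kappa$. For $g:\states_{h+1}\to[0,1]$, take the inner product with $\int g\,\mathrm{d}\mu_h$ to get
\[
\E_\pi g(s_{h+1})\le3\sqrt d\sum_l\E_{\pi_l}g(s_{h+1})+3d(k_0+1)\kappa.
\]
Choose $\kappa$ so that the last term is at most $\eta_0$. Let $\nu_{h+1}$ come from a uniformly chosen $\pi_l$ followed by a uniform action. Taking $g(s)=\max_aF(s,a)$ proves (i) with $C=3\sqrt d\,k_0|\actions|$.

For (ii) and (iii), let $\Sigma=\E_{\nu_h}\phi\phi^\top$ and $\lambda=\eta_0\eta^2/(36Cd^2)$. Compute an empirical estimate $\hat\Sigma$ within $\lambda$ of $\Sigma$ in operator norm, and set $\beta_0(x)=(\hat\Sigma+2\lambda I)^{-1}\phi(x)$. Since $\hat\Sigma+2\lambda I\succeq\Sigma+\lambda I$,
\[
\|\beta_0(x)\|\le1/\lambda=:B,\qquad\E_{\nu_h}\|\beta_0\|^2\le d/\lambda,\qquad\|\phi(x)-\Sigma\beta_0(x)\|\le3\lambda\|\beta_0(x)\|.
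\]
Call $x$ bad if $3\lambda\sqrt d\,\|\beta_0(x)\|>\eta/2$. By Markov's inequality, bad pairs have $\nu_h$-measure at most $\eta_0/C$. Any policy therefore plays one at level $h$ with probability at most $2\eta_0$, which proves (iii).

If $x$ is not bad, the identity $\E[g(s')\phi(x')]=\Sigma\int g\,\mathrm{d}\mu_h$ gives (ii) for $\beta_0$ with error $\eta/2$. Obtain $\beta(x)$ by rounding $\beta_0(x)$ towards zero to the grid. This adds at most $\eta/2$. Polynomially many episodes make all the calls and estimates above succeed together with probability $1-\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plan}}
\begin{proof}
Given a block of $N'$ samples $(x_k',s_k')$ from a level, define
\[
\tilde\trans g(x)=\Big\langle\beta(x),\frac1{N'}\sum_kg(s_k')\phi(x_k')\Big\rangle.
\]
Suppose $g$ is bounded and independent of the block. By Hoeffding's inequality and (ii),
\begin{equation}\label{eq:backup}
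\sup_x|\tilde\trans g(x)-\trans g(x)|\le2\eta\|g\|_\infty
\end{equation}
except with probability $2d\exp(-N'\eta^2/(2dB^2))$. For now assume that every use of \eqref{eq:backup} is valid. We work backwards through the levels. Fix a pair $x$, and suppose that the plan is stored at all later landmarks.

\emph{Linear objectives.} Let $U\in[0,1]^M$. Starting with $W=0$ at level $H$, define
\[
W(x')=\max\big\{KU(x'),\ [\tilde\trans\bar W(x')]_0^1\big\},\qquad\bar W(s)=\max_aW(s,a),
\]
where $[\cdot]_0^1$ clips to $[0,1]$. Each level is represented by one vector in $\mathbb{R}^d$. Let $\sigma$ be the greedy route from $x$, which stops in case of a tie. By induction on the level, $W(x)$ is within $2\eta H$ of both $\sup_{\sigma'}\ip U{K(\sigma')}$ and $\ip U{K(\sigma)}$.

To estimate $K(\sigma)$, use new blocks. Let $Y(x')=K(x')$ if $\sigma$ stops at $x'$. Otherwise obtain $Y(x')$ by applying $\tilde\trans$ coordinatewise to $s\mapsto Y(s,\sigma(s))$. Apply \eqref{eq:backup} to the inner product of this function with each vector in $\{\pm1\}^M$. If the largest $\ell_1$ error is $\rho$ at one level, it is at most $\rho+2\eta(1+\rho)$ at the preceding level. So $\|Y(x)-K(\sigma)\|_1\le(1+2\eta)^H-1\le4\eta H$. The sub-distribution $\hat z=\Pi(Y(x))$ is supported on later levels and satisfies
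\begin{equation}\label{eq:oracle}
\|\hat z-K(\sigma)\|_1\le8\eta H,\qquad\ip U{\hat z}\ge\sup_{\sigma'}\ip U{K(\sigma')}-12\eta H.
\end{equation}

\emph{Frank--Wolfe steps.} Start with $z=K(x)$ and the route that stops at once. Compute $(\sigma,\hat z)$ for $U=\nabla\Phi(z)/(\Lambda H)$, restricted to later landmarks. If $\ip U{\hat z-z}\le\eta H$, return the current vector and route as $z_x$ and $\sigma_x$. Otherwise let $\theta=\eta\gamma/2$, replace $z$ by $(1-\theta)z+\theta\hat z$, mix the routes with the same weights, and repeat.

Along the segment from $z$ to $\hat z$, the second derivative of $\Phi$ is at least $-\gamma^{-1}\sum_m(y_m(\hat z)-y_m(z))^2\ge-2H/\gamma$. Each step therefore gains at least
\[
\theta\eta\Lambda H^2-\theta^2H/\gamma\ge\eta^2\gamma\Lambda H/4.
\]
Since $0\le\Phi\le\Lambda H$, there are at most $4/(\eta^2\gamma)$ steps, whether or not \eqref{eq:backup} holds. By \eqref{eq:oracle}, the result satisfies \eqref{eq:p1} and \eqref{eq:p2} with $\tau=13\eta H$.

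\emph{Sharing the samples.} Draw in advance one block for each level of $x$, each step, each of the two recursions, and each level of that recursion. All pairs of a level share these blocks. The computation depends on $x$ only through its level and $\beta(x)$. For fixed $\beta(x)$, each block is applied to functions that are independent of it. The number of values of $\beta$ and of sign vectors is at most exponential in a polynomial. By a union bound, a polynomial $N'$ makes all uses of \eqref{eq:backup} valid with probability $1-\eta$.

\emph{Gains.} An imagined future can be generated from a seed of $H$ uniform random numbers. Draw $J$ seeds for each level, and let $r(x)$ be the average of $f(x\mid T_u(z_x))$ over the seeds $u$ of its level. Choose $e(s)$ to attain $V(s)$, with a fixed rule for ties. The seeds of the level of $x$ do not affect $z_x$ or the later levels, so $\E|r-r^*|(x)\le J^{-1/2}$ for every fixed $x$. Summing over all actions at the landmarks and at $s_1$ gives $\E\xi\le(|\actions|(|M|+1)+H)J^{-1/2}$. This is at most $\eta$ for a polynomial $J$. The last claim of the lemma holds by construction.
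\end{proof}

\subsection{Proof of Lemma~\ref{lem:boost}}
\begin{proof}
Fix a round and a level $h<H$. For $g:\states_{h+1}\to[0,1]$, let
\[
\dev(g)=\Big\|\frac1N\sum_{m\in M_{h+1}}g(m)\psi_h(m)-\E[g(s')\psi_h(s')]\Big\|,\qquad\err(g)=B\big(\|\res(g)\|+\dev(g)\big).
\]

\emph{Reduction to tests.} By (ii) and \eqref{eq:model}, every pair $x$ at level $h$ satisfies
\[
|\trans g(x)-\ip{w(x)}g|\le\eta+\err(g).
\]
Apply this to $g_x^+$ and $g_x^-$. Since $\trans g_x^+(x)\le1$ and $\trans g_x^-(x)\ge0$,
\[
\|w(x)_+\|_1\le1+\eta+\err(g_x^+),\qquad\|w(x)_-\|_1\le\eta+\err(g_x^-).
\]
So $\|K(x)-w(x)\|_1\le2\eta+\err(g_x^+)+\err(g_x^-)$. As $|(\trans-K)g|\le1$, we conclude that
\[
|(\trans-K)g(x)|\le3\eta+\err(g)+\min\{1,\err(g_x^+)+\err(g_x^-)\}.
\]
By (i), the last term has mean at most $C\,\E_{x\sim\nu_h}[\err(g_x^+)+\err(g_x^-)]+\eta$ under any policy. The function $g_{X_h}$ is the mean of the second test over its seed, and $\err$ is convex. Hence, with $g_h$ a random test for level $h$,
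\begin{equation}\label{eq:tests}
\cE_1+\cE_2\le\sum_{h<H}\big(8\eta+8C\,\E_{g_h}\err(g_h)\big).
\end{equation}

\emph{Residuals.} Let $\theta=R^{-1/2}$. In every round, $\|\psi_h(s)\|\le R\theta=\sqrt R$ for all $s$. The loss $\E\|\phi(x')-\psi_h(s')\|^2$ is nonnegative and starts at no more than $1$. An update lowers it by at least
\[
2\theta\ip{\res(g)}{v/\|v\|}-\theta^2\ge2\theta\|\res(g)\|-4\theta\|v-\res(g)\|-\theta^2.
\]
The samples defining $v$ are new, so $\E\|v-\res(g)\|\le(1+\sqrt R)/\sqrt N\le\theta$. Sum over the rounds and divide by $2\theta R$. This shows that $\E\|\res(g_h)\|\le3\theta$ on average over the rounds.

\emph{Deviations.} Condition on the earlier rounds. If $g$ is independent of $M_{h+1}$, then $\E\dev(g)\le\sqrt{R/N}\le\theta$. Changing one landmark changes $\dev(g)$ by at most $2\sqrt R/N$. By McDiarmid's inequality,
\begin{equation}\label{eq:tail}
\Pr[\dev(g)>2\theta]\le\exp\Big(-\frac N{2R^2}\Big)\le\frac{(2|\actions|)^{-H}}{2R}.
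\end{equation}
The plan at levels $h+1$ and above does not use $M_{h+1}$. So \eqref{eq:tail} applies to tests of the first, third and fourth kinds. It also applies to the second kind if $X_h$ is replaced by a set drawn independently of the round.

The actual set $X_h$ depends on $M_{h+1}$ through $\hat\pi$. Let $\rho$ be the law of a uniformly random subset of the first $h$ pairs, when all actions are uniformly random. Whatever the plan is, the law of $X_h$ is at most $(2|\actions|)^H\rho$. Thus every kind of test has $\Pr[\dev(g_h)>2\theta]\le1/(2R)$. Since $\dev\le2\sqrt R$ always, $\E\dev(g_h)\le3\theta$.

On average over the rounds we have $\E\err(g_h)\le6B\theta\le\eta/C$, and \eqref{eq:tests} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We need a function of $D+1$ types of items that cannot tell two adjacent types apart, yet is large when all types are present. Let $\chi(t)=t/(1+t)$ and $G(t)=\sum_{j\ge1}\chi(2^{-j}t)$. Then $G'>0$, $G''<0$, $G'''>0$ and $G(t)\le t$. Also $G(t)\le\log_2t+2$ for $t\ge1$. For $u=(u_0,\ldots,u_D)\ge0$ with sum $t$, define
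\[
\Psi(u)=\sum_{k\in\mathbb{Z}}\chi\Big(\sum_i2^{-|k-i|}u_i\Big)+3G(t)-\sum_i\big[G(t+u_i)-G(t)\big].
\]

\begin{lemma}\label{lem:psi}
All first partial derivatives of $\Psi$ are nonnegative, and all second partial derivatives are nonpositive. If $u$ is supported on $\{i,i+1\}$, then $\Psi(u)=5G(t)$. Moreover, $\Psi(1,\ldots,1)\ge(D+1)/2$.
\end{lemma}
\begin{proof}
The derivatives of the first sum have the stated signs. Call the last sum $S$. Since $G'$ decreases and $G''$ increases,
\begin{align*}
\partial_aS&=\sum_i\big[(1+\mathbf 1_{i=a})G'(t+u_i)-G'(t)\big]\le G'(t),\\
\partial_a\partial_bS&=\sum_i\big[(1+\mathbf 1_{i=a})(1+\mathbf 1_{i=b})G''(t+u_i)-G''(t)\big]\ge3G''(t).
\end{align*}
So the derivatives of $3G(t)-S$ have the stated signs too. This function vanishes at $0$ and is therefore nonnegative. Keeping only the terms $0\le k\le D$ now gives the last claim. If $u$ is supported on $\{i,i+1\}$, the terms $k\le i$ sum to $G(t+u_i)$ and the terms $k>i$ sum to $G(t+u_{i+1})$. Hence $\Psi(u)=5G(t)$.
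\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The MDP.} Let $D=H-2$, $\ell=\lceil50H\ln H\rceil$ and $b=2qH^8\ell^2$. For all $k,g\ge3$ there is a $k$-regular graph of girth greater than $g$ on $k^{O(g)}$ vertices~\cite{es}. Take $k=Db$ and $g=4H^6\ell$, and pass to the bipartite double cover, with $W$ vertices on each side. By K\"onig's theorem, its edges split into $D$ spanning $b$-regular subgraphs. Let layers $0,\ldots,D$ be alternating copies of the two sides, and join layers $i-1$ and $i$ by the $i$-th subgraph. A cycle in the layered graph maps to a closed trail, so its girth is still greater than $4H^6\ell$.

The vertices are the states of levels $2,\ldots,H$, and the forward edges are their actions. Vertices in the last layer have one action, and $s_1$ has one action for each vertex in layer $0$. There are $n\le HWb$ pairs and $Wb^D$ trajectories. We define objectives on sets of vertices, and apply them to a set of pairs through the vertices it contains. This preserves monotonicity and submodularity.

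\emph{Two random functions.} Fix a trajectory $P=(p_0,\ldots,p_D)$. Declare each edge open independently with probability $1-1/(2H)$. Write $v\sim v'$ if an open undirected path of length at most $\ell$ joins them. The \emph{type} of $v$ is the index of the nearest $p_i$ with $p_i\sim v$, taking the smallest index in a tie, and $0$ if there is none. For a vertex set $T$, let
\[
A_0(T)=\sum_Q5G(|Q|),\qquad A_P(T)=\sum_Q\Psi(\text{type counts of }Q),
\]
where $Q$ ranges over the connected components of $(T,\sim)$. Both lie in $[0,5|T|]$, by subadditivity. Let $a_0$ and $a_P$ be their expectations.

Let $|S|\le H^3+2$, so that $|S\cup P|\le2H^3$. Two vertices are joined by at most one path of length at most $\ell$. The union of all such paths between vertices of $S\cup P$ has at most $4H^6\ell$ edges, so it is a forest. Call the outcome \emph{regular for $S$} if no open path in this forest between vertices of $S\cup P$ is longer than $\ell$. Regularity fails with probability at most $4H^6e^{-\ell/(2H)}\le4H^{-19}$.

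In a regular outcome, $\sim$ on $S\cup P$ is connectivity in the open forest, and hence an equivalence relation. By Lemma~\ref{lem:psi}, $A_0$ and $A_P$ are then monotone submodular on the subsets of $S$. Put $\delta=80H^{-16}$. For $|T|\le H^3$, it follows that $a_0$ and $a_P$ satisfy the monotonicity and submodularity inequalities among
\begin{equation}\label{eq:square}
T,\quad T\cup\{v\},\quad T\cup\{v'\},\quad T\cup\{v,v'\}
\end{equation}
up to an error of $\delta$.

Say that $T$ \emph{exposes} $P$ if two vertices of $T$ are joined by a path of length at most $\ell$ that contains two edges of $P$. Suppose that $|T|\le H^3+2$, that $T$ does not expose $P$, and that the outcome is regular for $T$. Consider a component of the open forest. If it misses $P$, its vertices in $T$ have type $0$. Otherwise it meets $P$ in a subpath, and each of its vertices in $T$ has the type of the point where it attaches to this subpath. The path between vertices of types $i$ and $j$ contains $|i-j|$ edges of $P$, so $|i-j|\le1$. Lemma~\ref{lem:psi} gives $A_P(T)=A_0(T)$. Consequently $|a_P(T)-a_0(T)|\le\delta$.

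\emph{The objectives.} Let $\tilde a_P(T)=a_P(T)$ if $T$ exposes $P$, and $\tilde a_P(T)=a_0(T)$ otherwise. Define
\[
F_0(T)=\min\big\{H,\ a_0(T)+\sqrt{|T|/H}\big\},\qquad F_P(T)=\min\big\{H,\ \tilde a_P(T)+\sqrt{|T|/H}\big\}.
\]
Both equal $H$ when $|T|\ge H^3$. For smaller $T$ and distinct $v,v'\notin T$, the square root satisfies the inequalities among the sets \eqref{eq:square} with slack at least $H^{-5}/12$. The other term violates them by at most $5\delta<H^{-5}/12$, and truncation at $H$ preserves them. So $F_0$ and $F_P$ are monotone submodular.

The path $P$ exposes itself and is entirely open with probability at least $1/2$. Hence $F_P(P)\ge(H-1)/4$. Any trajectory $T$ has at most $3/2$ components in expectation, so $F_0(T)\le\frac{15}2G(H)+1=O(\log H)$.

\emph{Indistinguishability.} Choose $P$ uniformly at random. Two given distinct edges lie on at most $b^{D-2}$ trajectories. So a fixed set of size below $H^3$ exposes $P$ with probability at most $H^6\ell^2/(Wb^2)$.

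Fix the random choices of the algorithm and run it on $F_0$. Its queries and its trajectory are at most $qn+1\le2qHWb$ sets. With probability at least $1-2qH^7\ell^2/b=1-1/H$, none of those of size below $H^3$ exposes $P$. In that case the run on $F_P$ is identical and has value $O(\log H)$. Otherwise its value is at most $H$. Thus for some $P$ the expected value on $F_P$ is $O(\log H)$, while $\opt\ge(H-1)/4$.
\end{proof}

\end{document}
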